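\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbf{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\conv}{conv}
\newcommand{\braket}[2]{\langle #1 | #2\rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\bra}[1]{\langle #1 |}
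\newcommand{\ket}[1]{| #1 \rangle}

\begin{document}

\title{De Finetti reductions under arbitrary convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A de Finetti reduction bounds a permutation-invariant state by a multiple of a mixture of i.i.d.~states. Lancien and Winter asked when a convex constraint on the former can be passed on to the latter. We answer this question for every compact convex set $\cK$ of positive operators in finite dimension $d$. If a permutation-invariant state on $n$ copies does no better on any tensor power test than the best tensor power of an element of $\cK$, then it is bounded by $(n+1)^{2d^2}$ times a fixed mixture of such tensor powers. Up to this factor the condition is also necessary. For all sequences of convex sets obeying the Brand\~{a}o--Plenio axioms, whether or not they meet the condition, we prove that fidelities with i.i.d.~states decide, up to a subexponential factor, whether a permutation-invariant state is dominated by a state obeying the constraint.

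As applications, we obtain reductions that preserve linear constraints exactly, a reduction for separable states over an explicit set of subnormalized states, and a single-copy variational formula for the regularized Rains bound. For infinite-dimensional systems observed through a channel with finite-dimensional output, we obtain a reduction whose polynomial pre-factor depends only on the output dimension. Without such a channel, we determine the order of the exponent of the best universal pre-factor for bosonic systems with a cutoff on the total photon number.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

De Finetti reductions allow one to prove a bound for i.i.d.~states and then assert it, at little cost, for all permutation-invariant ones. The prototype is due to Christandl, K\"{o}nig and Renner \cite{CKR}: a permutation-invariant state $\rho$ on $\cH^{\otimes n}$, with $|\cH|=d$, is at most $(n+1)^{d^2}$ times a fixed mixture of states $\sigma^{\otimes n}$. In most applications, however, $\rho$ obeys some constraint, and the i.i.d.~bound is available only for those $\sigma$ that obey it too. Duan, Severini and Winter \cite{DSW} and Lancien and Winter \cite{LW} addressed this with the flexible reduction
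\begin{equation}
\label{eq:LW}
\rho\leq (n+1)^{3d^2}\int F(\rho,\sigma^{\otimes n})^2\,\sigma^{\otimes n}\,\mathrm{d}\sigma ,
\end{equation}
in which one hopes that the fidelity damps the unwanted $\sigma$ exponentially. They are nonetheless still there, and they can dominate when the probability to be bounded is itself exponentially small. They were known to be removable for some special linear constraints, notably fixed point equations \cite{LW} and prescribed marginals \cite{FR,Nahar}. Lancien and Winter raised the question of general convex constraints, with separability as the leading example, and that of infinite-dimensional systems. Recent related work includes a fidelity-type reduction for classical constraints \cite{Lami}, operator inequalities for marginals of symmetric states \cite{YBD}, and de Finetti hierarchies with fixed point constraints \cite{KZ}.

Our main result is that the integral can be moved onto any convex set. Let $\cK$ be a compact convex set of positive operators on $\cH$, with support function $h_\cK(M)=\max_{\sigma\in\cK}\Tr(M\sigma)$. We construct a probability measure $\mu$ on $\cK$ such that, for all $n$ and all permutation-invariant $\rho$,
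\begin{equation}
\label{eq:main}
\Big(\forall\ M\geq0,\ \Tr(M^{\otimes n}\rho)\leq h_\cK(M)^n\Big)\quad\Longrightarrow\quad \rho\leq (n+1)^{2d^2}\int_{\cK}\sigma^{\otimes n}\,\mathrm{d}\mu(\sigma).
\end{equation}
The conclusion implies the hypothesis up to the polynomial factor, so this is a characterization. In words, perfect parallel repetition implies a de Finetti reduction. For classical systems, such a statement follows from Chernoff bounds and the method of types. For quantum systems it is less expected, because the conclusion controls all collective measurements, and these usually achieve better exponents than product ones.

We prove \eqref{eq:main} in Section \ref{sec:convex}. The proof of \eqref{eq:LW} writes the symmetric projector as an integral over the Euclidean unit sphere. We use instead the unit sphere of a norm that $\cK$ defines on purifications. The identity that permits this is the Cauchy--Fantappi\`{e}--Leray formula of complex analysis \cite{APS,BA}. The closest earlier result that we know is Finski's theorem that injective and projective norms on symmetric tensors agree up to a subexponential factor \cite{Finski}. In the same section we treat several families of constraints, and give a single-copy formula for the associated regularized relative entropies.

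Separability violates the hypothesis of \eqref{eq:main}. In Section \ref{sec:sep} we use the recent parallel repetition theorem of Nilsson and of Guo, Yao and Zhou \cite{GYZ} to find a larger convex set over which it does have a reduction. In Section \ref{sec:general} we drop the hypothesis altogether, and show that the fidelities appearing in \eqref{eq:LW} determine a constraint of Brand\~{a}o--Plenio type completely, on symmetric states and at exponential scale. Section \ref{sec:infinite} is devoted to infinite-dimensional systems.

\section{De Finetti reductions supported on a convex set}
\label{sec:convex}

Throughout, $\cH$ has finite dimension $d$, and $\cD(\cH)$ is its set of states. Positive means positive semidefinite, and symmetric means invariant under conjugation by the permutation unitaries $U_\pi$. The fidelity of two positive operators is $F(\rho,\tau)=\|\sqrt{\rho}\sqrt{\tau}\|_1$, and $F(\cK,\tau)=\max_{\sigma\in\cK}F(\sigma,\tau)$. We set
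\[ N_n=\binom{n+d^2-1}{n}\leq (n+1)^{d^2}. \]

We treat purifications as matrices. Let $V$ be the space of operators on $\cH$, with inner product $\braket{\xi}{\psi}=\Tr(\xi^\dagger\psi)$ and norm $\|\cdot\|_2$. Under the usual identification $V\cong\cH\otimes\cH'$, we have $\Tr_{\cH'}\proj{\psi}=\psi\psi^\dagger$. The symmetric subspace $\Sym^n(V)$ consists of the symmetric operators on $\cH^{\otimes n}$, and has dimension $N_n$. By polar decomposition,
\begin{equation}
\label{eq:uhlmann}
|\braket{\xi}{\psi}|\leq\|\xi^\dagger\psi\|_1=F(\xi\xi^\dagger,\psi\psi^\dagger).
\end{equation}

\subsection{A resolution of the symmetric projector adapted to a norm}

Given a norm $\|\cdot\|$ on $\C^D$, let $\|\xi\|_*=\max_{\|\psi\|\leq1}|\braket{\xi}{\psi}|$. Call $(\psi,\xi)$ a \emph{norming pair} if $\|\psi\|=\|\xi\|_*=\braket{\xi}{\psi}=1$. The following lemma is a form of the Cauchy--Fantappi\`{e}--Leray formula for homogeneous polynomials. We include a proof, because the positivity of the measure and the absence of any smoothness assumption are both essential for us.

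\begin{lemma}[Cf.~\cite{APS,BA}]
\label{lem:leray}
For any norm on $\C^D$, there is a probability measure $\nu$ on its norming pairs such that, for all $n\in\N$, the orthogonal projector onto $\Sym^n(\C^D)$ is
\[ P_{\Sym^n(\C^D)}=\binom{n+D-1}{n}\int\ketbra{\psi}{\xi}^{\otimes n}\,\mathrm{d}\nu(\psi,\xi). \]
\end{lemma}

\begin{proof}
Assume first that $q(z)=\|z\|^2$ is smooth away from $0$, with positive definite complex Hessian. Put
\[ w_a(z)=\frac{\partial q}{\partial z_a},\qquad J(z)=\det\left(\frac{\partial w_a}{\partial\bar z_b}\right)>0,\qquad w\cdot y=\sum_aw_ay_a. \]
The relation $q(\lambda z)=|\lambda|^2q(z)$ gives $w\cdot z=q$. It also shows that $w$ and $J$ are homogeneous of degrees $1$ and $0$ under positive scalings. The derivative of $q$ in the direction $y$ is $2\,\mathrm{Re}(w\cdot y)$, and is at most $2\|z\|\|y\|$ by the triangle inequality. Hence
\[ \psi=z/\|z\|,\qquad \braket{\xi}{y}=(w\cdot y)/\|z\| \]
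defines a norming pair. Draw $z$ from the probability density proportional to $e^{-q}J$, and let $\nu$ be the law of $(\psi,\xi)$.

We claim that every holomorphic polynomial $g(z,w)$ in $2D$ variables satisfies
\begin{equation}
\label{eq:wick}
\E\big[w_a\,g(z,w)\big]=\E\big[(\partial_ag)(z,w)\big],
\end{equation}
where $\partial_a$ is the derivative in $z_a$ at fixed $w$. Indeed, on $\C^{2D}$ consider the form
\[ \alpha=g\,e^{-w\cdot z}\bigwedge_{b\neq a}\mathrm{d}z_b\wedge\bigwedge_b\mathrm{d}w_b,\qquad\text{for which}\qquad \mathrm{d}\alpha=\pm(\partial_ag-w_ag)\,e^{-w\cdot z}\bigwedge_{b}\mathrm{d}z_b\wedge\bigwedge_b\mathrm{d}w_b. \]
The pull-back of $\mathrm{d}\alpha$ under $z\mapsto(z,w(z))$ is $(\partial_ag-w_ag)e^{-q}J$ times a non-zero constant multiple of the Lebesgue measure. Apply Stokes' theorem on the shell $r\leq\|z\|_2\leq R$. The forms $\mathrm{d}w_b$ have bounded coefficients, so the inner boundary term is $O(r^{2D-1})$. The outer one tends to $0$ because of the factor $e^{-q}$. This proves \eqref{eq:wick}.

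Let $f$ be a homogeneous polynomial of degree $n$, and $y\in\C^D$. Using \eqref{eq:wick} $n$ times, we get
\[ \E\big[f(z)(w\cdot y)^n\big]=\E\big[(y\cdot\partial)^nf\big]=n!\,f(y). \]
On the other hand, $f(z)(w\cdot y)^n=q^nf(\psi)\braket{\xi}{y}^n$. In polar coordinates for the norm, $q$ is independent of $(\psi,\xi)$ and has density proportional to $q^{D-1}e^{-q}$. Thus $\E q^n=(n+D-1)!/(D-1)!$, and
\[ f(y)=\binom{n+D-1}{n}\int f(\psi)\braket{\xi}{y}^n\,\mathrm{d}\nu. \]
With $f=\braket{x}{\cdot}^n$, this is the claimed identity evaluated between $\bra{x^{\otimes n}}$ and $\ket{y^{\otimes n}}$. Both of its sides are supported on the symmetric subspace, which is spanned by tensor powers, so the smooth case is proved.

For a general norm, take a dense sequence $(\xi_j)$ in the dual unit sphere, and set
\[ q_k(z)=\Big(\sum_{j\leq k}|\braket{\xi_j}{z}|^{2k}\Big)^{1/k}+\frac1k\|z\|_2^2. \]
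Once $\xi_1,\ldots,\xi_k$ span $\C^D$, the function $\sqrt{q_k}$ is a norm of the kind just treated. These norms converge to $\|\cdot\|$ uniformly on bounded sets, and therefore so do their duals to $\|\cdot\|_*$. The corresponding measures live on a common compact set. Any of their weak limit points is carried by the norming pairs of $\|\cdot\|$, and satisfies the identity for all $n$.
\end{proof}

\subsection{The general reduction}

Let $\cK$ be a compact convex set of positive operators on $\cH$ that contains an invertible one, and consider
\[ B_\cK=\{\psi\in V:\ \exists\,\sigma\in\cK,\ \psi\psi^\dagger\leq\sigma\}=\{\sqrt{\sigma}\,C:\ \sigma\in\cK,\ \|C\|_\infty\leq1\}. \]
This set is compact, invariant under phases, and a neighbourhood of $0$. It is also convex, because $\cK$ is convex and $\psi\mapsto\psi\psi^\dagger$ is convex for the matrix order. So it is the unit ball of a norm $\|\cdot\|_\cK$. The point of this definition is that the dual norm is a fidelity:
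\begin{equation}
\label{eq:dual}
\|\xi\|_{\cK,*}=\max_{\sigma\in\cK}\|\xi^\dagger\sqrt{\sigma}\|_1=F(\cK,\xi\xi^\dagger).
\end{equation}

\begin{theorem}
\label{th:flexible}
Let $\cK$ be a compact convex set of positive operators on $\cH$ that contains an invertible one. There is a probability measure $\mu$ on the pairs $(\sigma,\tau)\in\cK\times\cD(\cH)$ with $F(\sigma,\tau)=F(\cK,\tau)$, such that, for all $n\in\N$ and all symmetric positive $\rho$ on $\cH^{\otimes n}$,
\[ \rho\leq N_n^2\int\frac{F(\rho,\tau^{\otimes n})^2}{F(\cK,\tau)^{2n}}\ \sigma^{\otimes n}\,\mathrm{d}\mu(\sigma,\tau). \]
\end{theorem}

\begin{proof}
Let $\nu$ be given by Lemma \ref{lem:leray} for the norm $\|\cdot\|_\cK$ on $V$. Since $X=\sqrt{\rho}$ belongs to $\Sym^n(V)$,
\[ X=N_n\int\braket{\xi^{\otimes n}}{X}\,\psi^{\otimes n}\,\mathrm{d}\nu. \]
As $\nu$ is a probability measure, the matrix convexity of $X\mapsto XX^\dagger$ gives
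\begin{equation}
\label{eq:jensen}
\rho\leq N_n^2\int|\braket{\xi^{\otimes n}}{X}|^2\,(\psi\psi^\dagger)^{\otimes n}\,\mathrm{d}\nu.
\end{equation}
The triples $(\psi,\xi,\sigma)$, where $(\psi,\xi)$ is a norming pair and $\psi\psi^\dagger\leq\sigma\in\cK$, form a compact set which projects onto the set of norming pairs. So $\nu$ lifts to a probability measure on it. Put $\tau=\xi\xi^\dagger/\|\xi\|_2^2$, and let $\mu$ be the law of $(\sigma,\tau)$. By \eqref{eq:uhlmann}, \eqref{eq:dual} and the monotonicity of $F$ in each argument,
\[ 1=\braket{\xi}{\psi}\leq F(\sigma,\xi\xi^\dagger)\leq F(\cK,\xi\xi^\dagger)=1. \]
Hence $F(\sigma,\tau)=F(\cK,\tau)=1/\|\xi\|_2$. It remains to insert in \eqref{eq:jensen} the bounds $(\psi\psi^\dagger)^{\otimes n}\leq\sigma^{\otimes n}$ and $|\braket{\xi^{\otimes n}}{X}|\leq\|\xi\|_2^nF(\rho,\tau^{\otimes n})$.
\end{proof}

For $\cK=\cD(\cH)$ we have $\sigma=\tau$, and we recover an inequality of the form \eqref{eq:LW}. In general the two roles played by $\sigma$ in \eqref{eq:LW} are separated. The state $\tau$ that probes $\rho$ is unconstrained, while the operator $\sigma$ that appears in the mixture is a point of $\cK$ closest to it.

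Let us say that a positive operator $\rho$ on $\cH^{\otimes n}$, symmetric or not, is \emph{$\cK$-bounded} if
\[ \forall\ M\geq0,\quad \Tr(M^{\otimes n}\rho)\leq h_\cK(M)^n. \]

\begin{lemma}
\label{lem:alberti}
Let $\cK$ be a non-empty compact convex set of positive operators. If $\rho$ is $\cK$-bounded, then $F(\rho,\tau^{\otimes n})\leq F(\cK,\tau)^n$ for all positive $\tau$.
\end{lemma}

\begin{proof}
We use Alberti's formula \cite[Section 3.2]{Watrous},
\[ F(\sigma,\tau)=\inf_{M>0}\sqrt{\Tr(M\sigma)\Tr(M^{-1}\tau)}=\inf_{M>0}\tfrac12\big(\Tr(M\sigma)+\Tr(M^{-1}\tau)\big). \]
The first expression, applied on $\cH^{\otimes n}$ with the trial operator $M^{\otimes n}$, gives
\[ F(\rho,\tau^{\otimes n})^{1/n}\leq\inf_{M>0}\sqrt{h_\cK(M)\Tr(M^{-1}\tau)}\leq\inf_{M>0}\max_{\sigma\in\cK}\tfrac12\big(\Tr(M\sigma)+\Tr(M^{-1}\tau)\big). \]
The last function is convex in $M$ and affine in $\sigma$. By Sion's minimax theorem, the right hand side is $F(\cK,\tau)$.
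\end{proof}

\begin{theorem}
\label{th:main}
Let $\cK$ be a non-empty compact convex set of positive operators on $\cH$. There is a probability measure $\mu_\cK$ on $\cK$ such that, for all $n\geq1$, every symmetric $\cK$-bounded operator $\rho$ on $\cH^{\otimes n}$ satisfies
\[ \rho\leq N_n^2\,\Omega_n(\cK),\qquad\text{where}\quad\Omega_n(\cK)=\int_\cK\sigma^{\otimes n}\,\mathrm{d}\mu_\cK(\sigma). \]
Consequently, for every $\cK$-bounded $\rho$ and every symmetric positive $T$ on $\cH^{\otimes n}$,
\begin{equation}
\label{eq:tests}
\Tr(T\rho)\leq N_n^2\max_{\sigma\in\cK}\Tr(T\sigma^{\otimes n}).
\end{equation}
\end{theorem}

\begin{proof}
The case $\cK=\{0\}$ is trivial. Otherwise, let $\Pi$ project onto the span of the supports of the elements of $\cK$. The tests $M=\Pi+t(\Id-\Pi)$, with $t\to\infty$, show that $\rho$ is supported on the range of $\Pi^{\otimes n}$. After restricting $\cH$, which can only decrease $N_n$, we may thus assume that $\cK$ contains an invertible element. By Lemma \ref{lem:alberti}, the weight in Theorem \ref{th:flexible} is then at most $1$, and we take for $\mu_\cK$ the first marginal of $\mu$. For \eqref{eq:tests}, note that averaging $\rho$ over permutations changes neither $\Tr(T\rho)$ nor any $\Tr(M^{\otimes n}\rho)$.
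\end{proof}

\subsection{Linear and convex constraints}
\label{subsec:examples}

The hypothesis of Theorem \ref{th:main} can often be checked by convex duality on a single copy. Here are three instances.

\begin{corollary}
\label{cor:linear}
Let $\cN$ be a channel from $\cH$ to a finite-dimensional system, and $\cL$ a non-empty compact convex subset of $\cN(\cD(\cH))$. Put $\cK=\{\sigma\in\cD(\cH):\cN(\sigma)\in\cL\}$. If $\rho$ is a symmetric state and $\cN^{\otimes n}(\rho)$ is a mixture of products $\tau_1\otimes\cdots\otimes\tau_n$ with $\tau_i\in\cL$, then $\rho\leq N_n^2\,\Omega_n(\cK)$.
\end{corollary}

\begin{proof}
By the minimax theorem, with $Y$ ranging over Hermitian operators,
\[ h_\cK(M)=\max_{\sigma\in\cD(\cH),\,\tau\in\cL}\inf_Y\big(\Tr(M\sigma)+\Tr[Y(\tau-\cN(\sigma))]\big)=\inf_Y\big(h_\cL(Y)+\lambda_{\max}(M-\cN^*(Y))\big). \]
Since $\cN^*$ is unital, this equals $\inf\{h_\cL(Y):\cN^*(Y)\geq M\}$. Let $M\geq0$ and let $Y$ be feasible. Then $0\leq\Tr(Y\tau)\leq h_\cL(Y)$ on $\cL$, the first inequality because $\cL\subset\cN(\cD(\cH))$. Therefore $\Tr(M^{\otimes n}\rho)\leq\Tr(Y^{\otimes n}\cN^{\otimes n}(\rho))\leq h_\cL(Y)^n$, and $\rho$ is $\cK$-bounded.
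\end{proof}

For $\cL=\{\tau_0\}$ this is the constraint $\cN^{\otimes n}(\rho)=\tau_0^{\otimes n}$ of \cite{DSW,LW}. The damping factor $F(\tau_0,\cN(\sigma))^{2n}$ obtained there is replaced by the exact equation $\cN(\sigma)=\tau_0$.

The next constraint is of the type met in adversarial hypothesis testing \cite{BHLP}.

\begin{corollary}
\label{cor:conditional}
Let $\cK\subset\cD(\cH)$ be compact and convex, and let $\rho$ be a symmetric state. Assume that the state of one system, conditioned on any outcome of local measurements on the others, lies in $\cK$. Then $\rho\leq N_n^2\,\Omega_n(\cK)$.
\end{corollary}

\begin{proof}
Rescale $M$ so that $0\leq M\leq\Id$, and test the systems one after the other. Given that the previous tests were passed, each is passed with probability at most $h_\cK(M)$.
\end{proof}

Finally, let $\cH=\mathrm{A}\otimes\mathrm{B}$, let $\Gamma$ denote the partial transposition, and let $\mathcal{R}^{(n)}=\{\rho\geq0:\|\rho^\Gamma\|_1\leq1\}$ be the Rains set on $\mathrm{A}^{\otimes n}\otimes\mathrm{B}^{\otimes n}$. It contains all PPT states.

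\begin{corollary}
\label{cor:rains}
Every $\rho\in\mathcal{R}^{(n)}$ is $\mathcal{R}^{(1)}$-bounded. If it is symmetric, then $\rho\leq N_n^2\,\Omega_n(\mathcal{R}^{(1)})$.
\end{corollary}

\begin{proof}
By the minimax theorem, $h_{\mathcal{R}^{(1)}}(M)=\inf\{\|Y^\Gamma\|_\infty:Y\geq M\}$. For $Y\geq M\geq0$ we have $\Tr(M^{\otimes n}\rho)\leq\Tr((Y^\Gamma)^{\otimes n}\rho^\Gamma)\leq\|Y^\Gamma\|_\infty^n$.
\end{proof}

\subsection{A single-copy formula for regularized relative entropies}

The relative entropy between $\rho^{\otimes n}$ and mixtures of tensor powers from $\cK$ governs composite hypothesis testing. Its rate can be smaller than $\min_{\sigma\in\cK}D(\rho\|\sigma)$ \cite{BBH}. For sets such as $\mathcal{R}^{(n)}$, Fang, Fawzi and Fawzi showed that the analogous regularization converges at rate $O(\log n/n)$ \cite{FFF}. We now show that the single operator $\Omega_n(\cK)$ is nearly optimal for all $\rho$, and we identify the limit. The argument follows Beigi's use of complex interpolation for sandwiched R\'{e}nyi divergences \cite{Beigi}.

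Let $\cK$ be as in Theorem \ref{th:flexible}. For $0<s<1$, Calder\'{o}n's interpolation norm on $V$ is
\[ \|\psi\|_{[s]}=\inf_g\ \sup_{t\in\mathbf{R}}\ \max\big(\|g(it)\|_2,\ \|g(1+it)\|_\cK\big). \]
The infimum is over the bounded continuous $V$-valued functions on the strip $0\leq\mathrm{Re}\,z\leq1$ that are holomorphic inside and satisfy $g(s)=\psi$. Only $d\times d$ matrices are involved.

\begin{theorem}
\label{th:formula}
Let $\cK$ be as in Theorem \ref{th:flexible}, and $\rho\in\cD(\cH)$. The limit
\[ \mathsf{D}(\rho\|\cK)=\lim_{s\to0}\frac2s\log\|\sqrt{\rho}\|_{[s]} \]
exists. For all $n\geq 1$ and all $\cK$-bounded $\omega$ on $\cH^{\otimes n}$,
\[ D(\rho^{\otimes n}\|\omega)\geq n\,\mathsf{D}(\rho\|\cK)\geq D(\rho^{\otimes n}\|\Omega_n(\cK))-2\log N_n. \]
In particular, the regularized Rains bound $\lim_n\frac1n\min_{\omega\in\mathcal{R}^{(n)}}D(\rho^{\otimes n}\|\omega)$ equals $\mathsf{D}(\rho\|\mathcal{R}^{(1)})$.
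\end{theorem}

\begin{proof}
For invertible positive $\omega$ on $\cH^{\otimes n}$, let $\|\cdot\|_{\omega,s}$ be the norm on $V^{\otimes n}$ interpolated in the same way between $\|X\|_2$ and $\|\omega^{-1/2}X\|_\infty$. The substitution $g(z)\mapsto\omega^{-z/2}g(z)$ reduces it to the interpolation of Schatten norms, and gives $\|X\|_{\omega,s}=\|\omega^{-s/2}X\|_{2/(1-s)}$. Hence
\[ D_s(\omega):=\frac2s\log\|\sqrt{\rho}^{\otimes n}\|_{\omega,s} \]
is the sandwiched R\'{e}nyi divergence of order $1/(1-s)$ between $\rho^{\otimes n}$ and $\omega$. It tends to $D(\rho^{\otimes n}\|\omega)$ as $s\to0$. Write $\Omega=\Omega_n(\cK)$ and $\delta_s=\frac2s\log\|\sqrt{\rho}\|_{[s]}$.

Theorem \ref{th:main} gives $\sigma^{\otimes n}\leq N_n^2\Omega$ for all $\sigma\in\cK$. So $\Omega$ is invertible, and $\|\Omega^{-1/2}\psi^{\otimes n}\|_\infty\leq N_n\|\psi\|_\cK^n$. If $g$ is admissible for $\sqrt{\rho}$, then $N_n^{s-z}g(z)^{\otimes n}$ is admissible for $\sqrt{\rho}^{\otimes n}$. This yields $\|\sqrt{\rho}^{\otimes n}\|_{\Omega,s}\leq N_n^s\|\sqrt{\rho}\|_{[s]}^n$, that is,
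\[ D_s(\Omega)\leq n\delta_s+2\log N_n. \]

Next, let $\omega$ be $\cK$-bounded and invertible. By the duality theorem for interpolation \cite[Corollary 4.5.2]{BL}, there are bounded holomorphic families of linear forms $\bra{\xi(z)}$ on the strip, continuous up to the boundary, with $\|\xi(it)\|_2\leq1$ and $\|\xi(1+it)\|_{\cK,*}\leq1$, for which $|\braket{\xi(s)}{\sqrt{\rho}}|$ is arbitrarily close to $\|\sqrt{\rho}\|_{[s]}$. With respect to $\|\omega^{-1/2}\cdot\|_\infty$, the form $\bra{\xi^{\otimes n}}$ has norm $F(\omega,(\xi\xi^\dagger)^{\otimes n})$. By Lemma \ref{lem:alberti} and \eqref{eq:dual}, this is at most $\|\xi\|_{\cK,*}^n$. The three lines theorem then gives $|\braket{\xi(s)}{\sqrt{\rho}}|^n\leq\|\sqrt{\rho}^{\otimes n}\|_{\omega,s}$, so that
\[ n\delta_s\leq D_s(\omega). \]

This applies to $\omega=\Omega$. All limit points of $\delta_s$ as $s\to0$ therefore lie in an interval of length $2\log N_n/n$, for every $n$. So the limit exists, and both inequalities follow for invertible $\omega$. For singular $\omega$, use $(1-\epsilon)\omega+\epsilon\Omega$ and the operator monotonicity of the logarithm. The last assertion follows from Corollary \ref{cor:rains}, since $\Omega_n(\mathcal{R}^{(1)})\in\mathcal{R}^{(n)}$.
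\end{proof}

\section{A de Finetti reduction for separable states}
\label{sec:sep}

Let $\cH=\mathrm{A}\otimes\mathrm{B}$, and let $h_{sep}$ be the support function of the states that are separable between all copies of $\mathrm{A}$ and all copies of $\mathrm{B}$. We use the following result, due independently to Nilsson and to Guo, Yao and Zhou \cite[Theorem 1]{GYZ}, in the form given in \cite[Lemma 2.1]{Yang}. For all $M\geq0$ and all $n$,
\begin{equation}
\label{eq:GYZ}
h_{sep}(M^{\otimes n})^{1/n}\leq h_{sep}(M\otimes\overline{M})^{1/2}=\max_{\alpha\in\cD(\mathrm{A}),\,\beta\in\cD(\mathrm{B})}\big\|(\alpha\otimes\beta)^{1/4}M(\alpha\otimes\beta)^{1/4}\big\|_2,
\end{equation}
where the bar is complex conjugation in a product basis. Define the compact convex set
\[ \mathcal{C}=\conv\big\{(\alpha\otimes\beta)^{1/4}\sqrt{\omega}\,(\alpha\otimes\beta)^{1/4}:\ \alpha\in\cD(\mathrm{A}),\ \beta\in\cD(\mathrm{B}),\ \omega\in\cD(\mathrm{A}\otimes\mathrm{B})\big\}. \]
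By the Cauchy--Schwarz inequality, each generator has trace at most $1$, with equality exactly when $\omega=\alpha\otimes\beta$. So $\mathcal{C}$ consists of subnormalized states, and its normalized elements are precisely the separable states.

\begin{theorem}
\label{th:sep}
Every symmetric state $\rho$ that is separable across $\mathrm{A}^{\otimes n}{:}\mathrm{B}^{\otimes n}$ satisfies $\rho\leq N_n^2\,\Omega_n(\mathcal{C})$.

Conversely, let $\cK$ be a compact convex set of positive operators. Suppose that, for some sequence $c_n=e^{o(n)}$, each such $\rho$ is bounded by $c_n$ times a mixture of tensor powers from $\cK$. Then $h_\cK(M)\geq h_{\mathcal{C}}(M)$ for every real $M\geq0$.
\end{theorem}

\begin{proof}
Maximizing over $\omega$ first, we see that $h_{\mathcal{C}}(M)$ is the right hand side of \eqref{eq:GYZ}. So separable states are $\mathcal{C}$-bounded, and Theorem \ref{th:main} applies. For the converse, note that $h_{sep}(M^{\otimes n})$ is attained at a symmetric state. For real $M$ we thus have
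\[ h_{\mathcal{C}}(M)^{2k}=h_{sep}(M^{\otimes2})^k\leq h_{sep}(M^{\otimes2k})\leq c_{2k}\,h_\cK(M)^{2k}, \]
and we let $k\to\infty$.
\end{proof}

In particular, $\mathcal{C}$ cannot be replaced by the set of separable states when $|\mathrm{A}|=|\mathrm{B}|=m\geq3$. Indeed, the antisymmetric projector has $h_{sep}=1/2$ and $h_{\mathcal{C}}\geq\sqrt{(m-1)/2m}$.

\section{Equivalence between domination and fidelity decay}
\label{sec:general}

We now consider a general constraint, given by compact convex sets $\cK^{(n)}\subset\cD(\cH^{\otimes n})$, $n\geq1$. We assume the axioms of Brand\~{a}o and Plenio \cite{BP}: the family is stable under permutations, partial traces and tensor products, and $\cK^{(1)}$ contains an invertible state. Separable states and PPT states are examples. In a slightly wider setting, Lancien and Winter showed that exponential decay of fidelities and exponential concentration of repeated tests imply each other, with a loss in the exponents \cite[Section 5]{LW}. In the multiplicative case, our results give an equivalence without loss.

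\begin{corollary}
\label{cor:dichotomy}
Under the Brand\~{a}o--Plenio axioms, the following are equivalent.
\begin{enumerate}
\item $h_{\cK^{(n)}}(M^{\otimes n})=h_{\cK^{(1)}}(M)^n$ for all $n$ and all $M\geq0$.
\item $F(\cK^{(n)},\tau^{\otimes n})=F(\cK^{(1)},\tau)^n$ for all $n$ and all states $\tau$.
\item For all $n$, each symmetric $\rho\in\cK^{(n)}$ is bounded by $N_n^2$ times a mixture of tensor powers from $\cK^{(1)}$.
\item The same holds with some factor $e^{o(n)}$ in place of $N_n^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1) and (2), the inequality $\geq$ always holds. Lemma \ref{lem:alberti} gives (1)$\Rightarrow$(2), Theorem \ref{th:flexible} gives (2)$\Rightarrow$(3), and (3)$\Rightarrow$(4) is clear. Under (4), $h_{\cK^{(n)}}(M^{\otimes n})^k\leq h_{\cK^{(nk)}}(M^{\otimes nk})\leq e^{o(k)}h_{\cK^{(1)}}(M)^{nk}$, which gives (1).
\end{proof}

When these conditions fail, the constraint is still encoded in a function of single-copy states, the regularized fidelity
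\[ f_\cK(\tau)=\sup_nF(\cK^{(n)},\tau^{\otimes n})^{1/n}=\lim_nF(\cK^{(n)},\tau^{\otimes n})^{1/n}. \]
For a symmetric positive $\rho$ on $\cH^{\otimes n}$, we compare the two quantities
\[ R(\rho)=\min\{\lambda\geq 0:\ \exists\,\omega\in\cK^{(n)},\ \rho\leq\lambda\omega\},\qquad Q(\rho)=\sup_{\tau\in\cD(\cH)}\frac{F(\rho,\tau^{\otimes n})^2}{f_\cK(\tau)^{2n}}. \]
The bound $Q(\rho)\leq1$ is all that one retains of the constraint when applying \eqref{eq:LW} to $\rho\in\cK^{(n)}$. The next theorem says that nothing is lost in this way, at exponential scale. Its analytic content is a case of Finski's theorem on submultiplicative norms \cite{Finski}. We derive it from the following classical result of Shilov, Arens, Calder\'{o}n and Waelbroeck, see \cite[Chapter III]{Gamelin} or \cite[Chapter I, \S4]{Bourbaki}.

\begin{lemma}[Holomorphic functional calculus]
\label{lem:calculus}
Let $a_1,\ldots,a_D$ be elements of a commutative unital complex Banach algebra. Let $U\subset\C^D$ be an open set containing $(\chi(a_1),\ldots,\chi(a_D))$ for every character $\chi$. Then there is a constant $C$ such that $\|p(a_1,\ldots,a_D)\|\leq C\sup_U|p|$ for all polynomials $p$.
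\end{lemma}

\begin{theorem}
\label{th:complete}
Assume the Brand\~{a}o--Plenio axioms. For every $\epsilon>0$ there is a constant $C_\epsilon$, depending also on the family, such that for all $n$ and all symmetric positive $\rho$ on $\cH^{\otimes n}$,
\[ Q(\rho)\leq R(\rho)\leq C_\epsilon(1+\epsilon)^{2n}\,Q(\rho). \]
\end{theorem}

\begin{proof}
If $\rho\leq\lambda\omega$ with $\omega\in\cK^{(n)}$, then $F(\rho,\tau^{\otimes n})^2\leq\lambda f_\cK(\tau)^{2n}$. This is the first inequality.

For the second one, equip $V^{\otimes n}$ with the norm $\|X\|_{(n)}=\|X\|_{\cK^{(n)}}$, so that $R(\rho)=\|\sqrt{\rho}\|_{(n)}^2$. Stability under tensor products gives $\|X\otimes Y\|_{(n+m)}\leq\|X\|_{(n)}\|Y\|_{(m)}$. Stability under permutations makes the maps $X\mapsto U_\pi XU_\pi^\dagger$ isometries, so their average $P_{\Sym^n(V)}$ is a contraction. Therefore the $\ell_1$-sum
\[ \mathcal{A}=\C\oplus\bigoplus_{n\geq1}\big(\Sym^n(V),\|\cdot\|_{(n)}\big), \]
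with the symmetrized tensor product as multiplication, is a commutative unital Banach algebra. Fix a basis $a_1,\ldots,a_{d^2}$ of $V$. An element $X\in\Sym^n(V)$ is a homogeneous polynomial of degree $n$ in the $a_j$, and the value of this polynomial at the point $(\braket{\xi}{a_j})_j$ is $\braket{\xi^{\otimes n}}{X}$. We identify that point with $\xi$.

Put $\varphi(\xi)=\sup_nF(\cK^{(n)},(\xi\xi^\dagger)^{\otimes n})^{1/n}$. This function is homogeneous of degree $1$, and equals $f_\cK(\xi\xi^\dagger)$ when $\|\xi\|_2=1$. A character of $\mathcal{A}$ restricts to a linear form $\bra{\xi}$ on $V$, hence to $\bra{\xi^{\otimes n}}$ on $\Sym^n(V)$. Characters have norm at most $1$, and $\bra{\xi^{\otimes n}}=\bra{\xi^{\otimes n}}P_{\Sym^n(V)}$. So $\bra{\xi^{\otimes n}}$ has norm at most $1$ on all of $V^{\otimes n}$. By \eqref{eq:dual}, this means that $\varphi(\xi)\leq1$.

Next, $\varphi$ is continuous. By monotonicity of the fidelity and stability under partial traces,
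\[ F\big(\cK^{(n)},(\xi\xi^\dagger)^{\otimes(n-k)}\otimes(\eta\eta^\dagger)^{\otimes k}\big)\leq\varphi(\xi)^{n-k}\|\eta\|_2^k, \]
and the same holds for any order of the factors. Expanding $(\xi+\eta)^{\otimes n}$ and using the triangle inequality for the dual norm \eqref{eq:dual}, we get $\varphi(\xi+\eta)\leq\varphi(\xi)+\|\eta\|_2$.

Lemma \ref{lem:calculus} thus applies to the open set $U=\{\xi:\varphi(\xi)<1+\epsilon\}$. With \eqref{eq:uhlmann} and homogeneity, it gives
\[ \|\sqrt{\rho}\|_{(n)}\leq C\sup_{\xi\in U}|\braket{\xi^{\otimes n}}{\sqrt{\rho}}|\leq C\sup_{\xi\in U}F\big(\rho,(\xi\xi^\dagger)^{\otimes n}\big)\leq C(1+\epsilon)^n\sqrt{Q(\rho)}, \]
where $C$ depends on neither $n$ nor $\rho$.
\end{proof}

\begin{corollary}
\label{cor:complete}
Let $(\cK^{(n)})$ and $(\cL^{(n)})$ be two families on the same $\cH$ that obey the Brand\~{a}o--Plenio axioms.
\begin{enumerate}
\item For every $\rho\in\cD(\cH)$, the regularized logarithmic robustness with respect to $(\cK^{(n)})$ is
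\[ \lim_n\frac1n\log R(\rho^{\otimes n})=\sup_{\tau\in\cD(\cH)}2\log\frac{F(\rho,\tau)}{f_\cK(\tau)}. \]
\item We have $f_\cK\leq f_\cL$ if and only if there is a sequence $c_n=e^{o(n)}$ such that every symmetric state in $\cK^{(n)}$ is bounded by $c_n$ times a state in $\cL^{(n)}$.
\item If $f_\cK=f_\cL$, then every state on $\cH$ has the same regularized relative entropy with respect to the two families.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem \ref{th:complete} to $\rho^{\otimes n}$. If $f_\cK\leq f_\cL$, then symmetric states in $\cK^{(n)}$ have $Q\leq1$ with respect to $(\cL^{(n)})$, so the theorem gives one direction of (2). The other holds because $F(\cK^{(n)},\tau^{\otimes n})$ is attained at a symmetric state, by concavity. Likewise, $\min_{\omega\in\cK^{(n)}}D(\rho^{\otimes n}\|\omega)$ is attained at a symmetric state. So (3) follows from (2) and the operator monotonicity of the logarithm.
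\end{proof}

For separable states, $-2\log f_\cK$ is the regularized logarithmic geometric measure of entanglement. Its values on the states of $\mathrm{A}\otimes\mathrm{B}$ thus determine both the regularized robustness and the regularized relative entropy of entanglement on that space.

\section{De Finetti reductions for infinite-dimensional systems}
\label{sec:infinite}

In infinite dimension, the results of \cite{RC} and \cite[Section 6]{LW} leave some of the systems in an uncontrolled state, while the Gaussian reduction of \cite{Leverrier} needs invariance under the unitary group $U(n)$. We assume only permutation invariance. Let $\mathcal{G}$ be a separable Hilbert space, and $H\geq0$ a self-adjoint operator on it. We say that a state on $\mathcal{G}^{\otimes n}$ has \emph{energy cutoff $nE$} if it is supported on the spectral subspace $H_1+\cdots+H_n\leq nE$. The choice $H=0$, $E=1$ imposes no constraint at all.

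\subsection{A reduction independent of the input dimension}

\begin{theorem}
\label{th:dimfree}
Let $\Lambda$ be a channel from $\mathcal{G}$ to the $d$-dimensional space $\cH$, and let $E>\inf\mathrm{spec}(H)$. Let $\cK$ be the closure of $\{\Lambda(\sigma):\sigma\in\cD(\mathcal{G}),\ \Tr(H\sigma)\leq E\}$. Then every symmetric state $\rho$ on $\mathcal{G}^{\otimes n}$ with energy cutoff $nE$ satisfies
\[ \Lambda^{\otimes n}(\rho)\leq N_n^2\,\Omega_n(\cK). \]
\end{theorem}

\begin{proof}
Fix $M\geq0$, and put $X=\Lambda^*(M)$ and $h=h_\cK(M)$. The function $t\mapsto\sup\{\Tr(X\sigma):\Tr(H\sigma)\leq t\}$ is concave and non-decreasing, and $E$ is interior to its domain. It therefore has a supergradient $b\geq0$ at $E$, which means that
\[ \Tr(X\sigma)\leq h+b\,(\Tr(H\sigma)-E) \]
for all states of finite energy. Let $\Pi$ be the spectral projector of $H$ for $[0,nE]$. Then $0\leq\Pi X\Pi\leq Y$, where $Y=\Pi\,(h+b(H-E))\,\Pi$. Since $\rho$ is supported on the range of $\Pi^{\otimes n}$, we get $\Tr(X^{\otimes n}\rho)\leq\Tr(Y^{\otimes n}\rho)$. The copies $Y_1,\ldots,Y_n$ of $Y$ are commuting positive operators, whose average is at most $h$ on the cutoff subspace. By the arithmetic-geometric mean inequality, their product is at most $h^n$ there. So $\Lambda^{\otimes n}(\rho)$ is $\cK$-bounded, and Theorem \ref{th:main} applies.
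\end{proof}

\begin{remark}
Consider a channel from $\mathrm{A}\otimes\mathcal{G}$ to $\mathrm{B}$, with $\mathrm{A}$ and $\mathrm{B}$ finite-dimensional. A jammer supplies an arbitrary state $\rho$ on $\mathcal{G}^{\otimes n}$, knowing neither the message nor the shared randomness. The error probability of a block code has the form $\Tr(T\Lambda^{\otimes n}(\rho))$ with $T\geq0$, where $\Lambda(\sigma)$ is the Choi state of the channel jammed by $\sigma$. A shared random permutation of the channel uses makes $T$ symmetric. By Theorem \ref{th:dimfree}, the error against any entangled jammer is then at most $(n+1)^{2|\mathrm{A}|^2|\mathrm{B}|^2}$ times its supremum over i.i.d.~jammers. In \cite{BDNW} the corresponding factor depends on $|\mathcal{G}|$. Capacities against infinite-dimensional jammers have been obtained by a minimax argument in \cite{CYB}.
\end{remark}

\subsection{The reduction for the state itself}

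If no channel is applied, the energy constraint can still be preserved exactly, but in general not at polynomial cost. Here the method of types is enough. Assume that $H$ has an eigenbasis $(\ket{i})$ with eigenvalues $0=e_1\leq e_2\leq\cdots$, and that $Z(\beta)=\sum_ie^{-\beta e_i}$ is finite for all $\beta>0$. Fix $E>0$. Let $K_n$ be the infimum of the constants $K$ for which there is a probability measure $\mu$ on $\{\sigma:\Tr(H\sigma)\leq E\}$ such that $\rho\leq K\int\sigma^{\otimes n}\mathrm{d}\mu(\sigma)$ for all symmetric states $\rho$ with energy cutoff $nE$.

\begin{proposition}
\label{prop:energy}
Under these assumptions, $\log K_n=o(n)$. If $H$ is the photon number of $\ell$ bosonic modes, then $\log K_n=\Theta(n^{2\ell/(2\ell+1)})$, with constants depending on $\ell$ and $E$.
\end{proposition}

\begin{proof}
Let $\mathcal{T}$ be the finite set of arrays $t=(t_{ij})$ of non-negative integers with $\sum t_{ij}=n$, $\sum t_{ij}e_i\leq nE$ and $\sum t_{ij}e_j\leq nE$. Let $\ket{t}$ be the normalized symmetrization of $\bigotimes_{ij}\ketbra{i}{j}^{\otimes t_{ij}}$. These vectors form an orthonormal basis of the symmetric operators supported on the cutoff subspace. Hence $\proj{\sqrt{\rho}}\leq\sum_{t\in\mathcal{T}}\proj{t}$.

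Let $\psi_t=\sum_{ij}u_{ij}\sqrt{t_{ij}/n}\,\ketbra{i}{j}$, with independent uniform phases $u_{ij}$. The state $\psi_t\psi_t^\dagger$ has energy at most $E$. Averaging over the phases removes the coherences between different types, so $\E\proj{\psi_t}^{\otimes n}\geq p_t\proj{t}$, where
\[ \frac1{p_t}=\frac{n^n}{n!}\prod_{ij}\frac{t_{ij}!}{t_{ij}^{t_{ij}}}\leq\prod_{ij}\binom{t_{ij}+2}{2}. \]
We used $n^n/n!\leq e^n$, and $k!\,e^k/k^k\leq e\sqrt{k}\leq\binom{k+2}{2}$ for $k\geq1$. Tracing out the purifying systems gives $K_n\leq\sum_t1/p_t$. Since $\sum t_{ij}(e_i+e_j+1)\leq n(2E+1)$ on $\mathcal{T}$, we obtain, for all $\beta>0$,
\[ \log K_n\leq\beta n(2E+1)-3\sum_{ij}\log\big(1-e^{-\beta(e_i+e_j+1)}\big)=\beta n(2E+1)+3\sum_{k\geq1}\frac{e^{-k\beta}}{k}Z(k\beta)^2. \]
The series converges for every $\beta>0$, so $\log K_n=o(n)$. For $\ell$ modes, $Z(\beta)\leq(1+1/\beta)^\ell$, and the series is $O(\beta^{-2\ell})$ as $\beta\to0$. The choice $\beta=n^{-1/(2\ell+1)}$ gives the upper bound.

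For the lower bound, let $m_\lambda$ be the multiplicities of the irreducible representations of the symmetric group in the cutoff subspace. Then $\sum m_\lambda^2=|\mathcal{T}|$. So there are $\sum m_\lambda\geq\sqrt{|\mathcal{T}|}$ symmetric states with energy cutoff $nE$ and mutually orthogonal supports. Bounding all of them by $K$ times one state forces $K\geq\sqrt{|\mathcal{T}|}$. Now put $s=\lceil n^{1/(2\ell+1)}\rceil$ and $m=\lfloor nE/s\rfloor$, which is at most $n$ for large $n$. There are $L\geq s^\ell/\ell!$ levels of energy at most $s$. Distribute $m$ units arbitrarily among the $L^2$ pairs of such levels, and put the other $n-m$ on the pair $(1,1)$. This shows that
\[ |\mathcal{T}|\geq\binom{m+L^2-1}{m}\geq2^{\min(m,\,L^2-1)}, \]
and both $m$ and $L^2$ are $\Omega(n^{2\ell/(2\ell+1)})$.
\end{proof}

\section{Conclusion and outlook}

In finite dimension, a convex constraint can be passed on to the i.i.d.~states of a de Finetti reduction exactly when tensor power tests permit it, up to a polynomial factor. For constraints of Brand\~{a}o--Plenio type where they do not, the fidelity decay singled out in \cite{DSW,LW} still describes the symmetric states completely, at exponential scale.

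Two limitations should be kept in mind. First, our proof gives no bound on the constant $C_\epsilon$ in Theorem \ref{th:complete}. It would be valuable to know whether, for separable states, the subexponential factor there can be taken polynomial. Second, Theorem \ref{th:dimfree} controls the finite-dimensional outputs of a channel, but not their correlations with an infinite-dimensional purifying system. Cryptographic applications need the latter. Proposition \ref{prop:energy} bounds the whole state, and so applies to its purifications, but at a superpolynomial cost. We do not know what the best pre-factor is when the outputs are finite-dimensional and only the purifying system is not.

\begin{thebibliography}{99}

\bibitem{APS} M.~Andersson, M.~Passare and R.~Sigurdsson, \emph{Complex Convexity and Analytic Functionals}, Birkh\"{a}user, 2004.

\bibitem{Beigi} S.~Beigi, Sandwiched R\'{e}nyi divergence satisfies data processing inequality, \emph{J. Math. Phys.} 54, 122202 (2013).

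\bibitem{BL} J.~Bergh and J.~L\"{o}fstr\"{o}m, \emph{Interpolation Spaces}, Springer, 1976.

\bibitem{BA} B.~Berndtsson and M.~Andersson, Henkin--Ramirez formulas with weight factors, \emph{Ann. Inst. Fourier} 32 (1982).

\bibitem{BBH} M.~Berta, F.~G.~S.~L.~Brand\~{a}o and C.~Hirche, On composite quantum hypothesis testing, \emph{Commun. Math. Phys.} 385 (2021).

\bibitem{BDNW} H.~Boche, C.~Deppe, J.~N\"{o}tzel and A.~Winter, Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy, \emph{Proc. IEEE ISIT} (2018).

\bibitem{Bourbaki} N.~Bourbaki, \emph{Th\'{e}ories spectrales, Chapitres 1 et 2}, Hermann, 1967.

\bibitem{BHLP} F.~G.~S.~L.~Brand\~{a}o, A.~W.~Harrow, J.~R.~Lee and Y.~Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, \emph{IEEE Trans. Inf. Theory} 66 (2020).

\bibitem{BP} F.~G.~S.~L.~Brand\~{a}o and M.~B.~Plenio, A generalization of quantum Stein's lemma, \emph{Commun. Math. Phys.} 295 (2010).

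\bibitem{CYB} M.~X.~Cao, Y.~Yao and M.~Berta, Channel coding against quantum jammers via minimax, preprint (2025).

\bibitem{CKR} M.~Christandl, R.~K\"{o}nig and R.~Renner, Postselection technique for quantum channels with applications to quantum cryptography, \emph{Phys. Rev. Lett.} 102, 020504 (2009).

\bibitem{DSW} R.~Duan, S.~Severini and A.~Winter, On zero-error communication via quantum channels in the presence of noiseless feedback, \emph{IEEE Trans. Inf. Theory} 62 (2016).

\bibitem{FFF} K.~Fang, H.~Fawzi and O.~Fawzi, Generalized quantum asymptotic equipartition, arXiv:2411.04035.

\bibitem{FR} O.~Fawzi and R.~Renner, Quantum conditional mutual information and approximate Markov chains, \emph{Commun. Math. Phys.} 340 (2015).

\bibitem{Finski} S.~Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039.

\bibitem{Gamelin} T.~W.~Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.

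\bibitem{GYZ} N.~Guo, P.~Yao and H.~Zhou, Exact multiplicativity under conjugate pairing: $\mathsf{QMA}(k)$ parallel repetition, channel norms, and entanglement, arXiv:2612.47141.

\bibitem{KZ} G.~Kossmann and J.~A.~Zeiss, Fixed points in de Finetti hierarchies, arXiv:2607.23689.

\bibitem{Lami} L.~Lami, A doubly composite Chernoff--Stein lemma and its applications, preprint (2025).

\bibitem{LW} C.~Lancien and A.~Winter, Flexible constrained de Finetti reductions and applications, \emph{J. Math. Phys.} 58, 092203 (2017).

\bibitem{Leverrier} A.~Leverrier, Security of continuous-variable quantum key distribution via a Gaussian de Finetti reduction, \emph{Phys. Rev. Lett.} 118, 200501 (2017).

\bibitem{Nahar} S.~Nahar, D.~Tupkary, Y.~Zhao, N.~L\"{u}tkenhaus and E.~Y.-Z.~Tan, Postselection technique for optical quantum key distribution with improved de Finetti reductions, \emph{PRX Quantum} 5, 040315 (2024).

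\bibitem{RC} R.~Renner and J.~I.~Cirac, De Finetti representation theorem for infinite-dimensional quantum systems and applications to quantum cryptography, \emph{Phys. Rev. Lett.} 102, 110504 (2009).

\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press, 2018.

\bibitem{Yang} D.~Yang, Conditional entanglement of mutual information is dimension-independent faithful, arXiv:2612.41308.

\bibitem{YBD} L.~Ye, B.~Bergh and N.~Datta, Quantum de Finetti theorems for states and channels in any distance measure, arXiv:2609.40343.

\end{thebibliography}

\end{document}
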